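# Accelerated proximal gradient algorithms under uniform convexity: an attained logarithm and the minimax error up to an absolute constant

Claude

*Autonomous unpublished manuscript*

**Abstract** Ngai and Son obtained the rate $O(\ln k/k^{2p/(p-2)})$ for a generalized Nesterov algorithm on $p$-uniformly convex problems, $p>2$. We determine how far this can be improved. With their weights, the logarithm is attained on a box-constrained quadratic program in $\ell^2$, and in $\mathbb R^n$ up to an iteration exponential in $n$. Other weights remove it, but no deterministic first-order method has rate $o(k^{-2p/(p-2)})$ on every such problem in $\ell^2$. Our main result concerns any modulus of uniform convexity $\varphi(t)\le Lt^2/4$ that is convex in $t^2$. Suppose that the gradient is $L$-Lipschitz on the whole space, that the dimension is unrestricted, and that the initial distance to a solution is at most $r_0$. Put $r_{k+1}=r_k-\sqrt{2\varphi(r_k)/L}$. Then, up to absolute constant factors, the deterministic minimax distance to the solution set after $N\ge1$ oracle calls is $r_N$, and the minimax error in function value is $\min_{k\le N}Lr_k^2/(N-k+1)^2$. No factor is lost in the number of calls.

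**Key words:** convex optimization, uniform convexity, oracle complexity, Nesterov accelerated gradient method, triple momentum method

**Mathematics Subject Classification:** 90C25, 90C60, 65K05

## 1 Introduction

We study the composite convex problem

$$\min_x\ F(x):=f(x)+\Phi(x)\tag{1}$$

on $\mathbb R^n$ or $\ell^2$. Here $\Phi$ is proper, lower semicontinuous and convex, $f$ is convex and differentiable, and the minimum $F^*$ is attained at some $x^*$.

When $\nabla f$ is $L$-Lipschitz, acceleration gives the rate $O(1/k^2)$ ([10,4]), and suitable parameters give $o(1/k^2)$ on each fixed problem ([1]). Ngai and Son [11] added quadratic terms with decreasing weights to Nesterov's estimating functions. This lets them exploit the following assumption, in which $p>2$ and $\mu>0$.

(A) *The function $f$ is uniformly convex with modulus $\mu t^p/p$, and $\nabla f$ is $L$-Lipschitz on $\operatorname{dom}\Phi$.*

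Their Corollary 2 is a dimension-free bound of order $\ln k/k^{\nu}$, where throughout

$$\nu:=\frac{2p}{p-2}.$$

A logarithm also appears in the related method of Park [12]. The order $k^{-\nu}$ is reached by restarting ([8,13]) and by FISTA with large friction ([2]). For fixed $p$ and a prescribed horizon this order is optimal ([8]; see [3] for a proof).

These results determine the *number of calls* up to a constant factor. A factor $c$ in the number of calls is a factor $c^{\nu}$ in the error, which is unbounded as $p\downarrow2$. Sharp estimates of the *error* are known for convex functions ([6]) and strongly convex functions ([7,14,15]). We know of none that covers the moduli in between.

In this paper we first show that the logarithm in [11, Corollary 2] is attained by the algorithm (Theorem 1). We then determine the minimax error up to an absolute constant for every modulus $\varphi(t)\le Lt^2/4$ that is convex in $t^2$, assuming a globally Lipschitz gradient (Theorem 2). For power moduli, truncated at large $t$, the answer as $N\to\infty$ is

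$$\Lambda_p(N):=\mu\left(\frac{p\sqrt{L/\mu}}{(p-2)N}\right)^{\nu},\tag{2}$$

with constants independent of $p$ (Corollary 1). The lower bound also holds under (A), while a change of weights gives the algorithm of [11] the asymptotic guarantee $\frac32\Lambda_p(N/2)$ (Proposition 1). Thus, apart from an absolute constant in the error, at most half of its iterations can then be saved.

We end with some notation. For a convex function $f$ and $x,x'\in\operatorname{dom}f$, set

$$\operatorname{Gap}_f(x,x')=\inf_{0<\lambda<1}\frac{\lambda f(x)+(1-\lambda)f(x')-f(\lambda x+(1-\lambda)x')}{\lambda(1-\lambda)}.$$

This quantity is nonnegative and superadditive in $f$. We call $f$ *uniformly convex with modulus $\varphi$* if $\operatorname{Gap}_f(x,x')\ge\varphi(\|x-x'\|)$ for all $x,x'$. For $\varphi(t)=\mu t^p/p$ this is the definition in [11]. For differentiable $f$ it implies

$$f(y+h)\ge f(y)+\langle\nabla f(y),h\rangle+\varphi(\|h\|).\tag{3}$$

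We use the following bound [4, Theorem 4.4]. If $\nabla f$ is globally $L$-Lipschitz, then $n\ge1$ steps of FISTA from any point $z$, each using one gradient, give a point $y$ with

$$F(y)-F^*\le 2L\|z-x^*\|^2/(n+1)^2.\tag{4}$$

## 2 The generalized Nesterov algorithm and its logarithm

### 2.1 Algorithm

We recall Algorithm 1 of [11] with the Euclidean prox-function and $\beta_k=0$. Take $C>0$, $0<\kappa\le1/L$ and $\alpha_k,\gamma_k\ge0$, with $\alpha_k>0$ for $k\ge1$. Put $A_k=\sum_{i\le k}\alpha_i$ and $s_k=C+\mu\sum_{i\le k}\alpha_i\gamma_i$, with $s_{-1}=C$. Condition (16) of [11] reads

$$s_{k-1}A_k\ge\alpha_k^2/\kappa\quad\text{for all }k\ge0.\tag{5}$$

**Algorithm 1** ([11])

`Initialization:` $y_0\in\operatorname{dom}\Phi$.

`Repeat:` For $k=0,1,\dots$,

1. Set $x_k=\operatorname{prox}_{\kappa\Phi}(y_k-\kappa\nabla f(y_k))$.
2. Let $z_k$ minimize
$$\tfrac C2\|x-y_0\|^2+\sum_{i\le k}\alpha_i\big[\langle\nabla f(y_i),x\rangle+\tfrac{\mu\gamma_i}2\|x-y_i\|^2\big]+\sum_{i<k}\alpha_i\Psi_i(x)+\alpha_k\Phi(x).$$
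3. Set $y_{k+1}=(\alpha_{k+1}z_k+A_kx_k)/A_{k+1}$.

Two variants are given in [11]. In the first, every $\Psi_i$ equals $\Phi$. In the second, $\Psi_i$ is the affine minorant of $\Phi$ at $z_i$ supplied by the optimality condition of Step 2. If $\Phi$ is the indicator of a set $Q$ with projection $P_Q$, the variants give, respectively,

$$z_k=P_Q\Big(\frac{Cy_0+\sum_{i\le k}\alpha_i(\mu\gamma_iy_i-\nabla f(y_i))}{s_k}\Big),\qquad z_k=P_Q\Big(\frac{s_{k-1}z_{k-1}+\alpha_k(\mu\gamma_ky_k-\nabla f(y_k))}{s_k}\Big),\tag{6}$$

where $z_{-1}=y_0$. Corollary 2 of [11] uses $\alpha_k=k^{\nu-1}$.

### 2.2 Convergence

**Theorem 1** *Let $p>2$, $\mu,L>0$ and $0<\kappa\le1/L$. There are $c>0$ and $k_0$, depending only on these numbers, with the following property. On $\ell^2$ there are a problem satisfying (A) and a starting point with $\|y_0-x^*\|\le1$ such that both variants of Algorithm 1, with $\alpha_k=k^{\nu-1}$ and any $C,\{\gamma_k\}$ satisfying (5), give*

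$$F(x_k)-F^*\ge c\,\frac{\ln k}{k^\nu}\quad\text{for all }k\ge k_0.$$

*On $\mathbb R^n$ the same holds for $k_0\le k\le2^{(n-1)(p-2)/2}$. In both cases $\Phi$ is the indicator of a box on which $f$ is a separable quadratic.*

The next lemma supplies uniform convexity at large distances.

**Lemma 1** *For every $\rho>0$ there is a convex $C^1$ function $\psi_\rho\ge0$ that vanishes for $\|x\|\le\rho$ and satisfies $\operatorname{Gap}_{\psi_\rho}(x,x')\ge\frac\mu p\|x-x'\|^p$ whenever $\|x-x'\|\ge4\rho$.*

*Proof.* Let $\chi(0)=0$ and $\chi'(t)=\min\{1,(t/\rho^p-1)_+\}$, so that $t-2\rho^p\le\chi(t)\le t$. Put $D=\|x-x'\|\ge4\rho$. The parallelogram law and $p\ge2$ give

$$\tfrac12(\|x\|^p+\|x'\|^p)-\|\tfrac12(x+x')\|^p\ge(D/2)^p.$$

Hence the midpoint convexity defect of $\chi(\|\cdot\|^p)$ is at least $(D/2)^p-2\rho^p\ge\frac12(D/2)^p$. The defect is concave in $\lambda$ and vanishes at $0$ and $1$, so it is at least $\lambda(1-\lambda)(D/2)^p$. Take $\psi_\rho=2^p\frac\mu p\chi(\|\cdot\|^p)$. □

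*Proof of Theorem 1.* Put $c_0=4^{p-1}\mu/p$ and choose $\delta\in(0,1]$ with $12c_0\delta^{p-2}\le L$. For $j\ge1$ (and $j\le n$ in $\mathbb R^n$), let $d_j=2^{-j}\delta$ and $w_j=c_0d_j^{p-2}$. Let $\Phi$ be the indicator of $Q=\prod_j[0,d_j]$, let $y_0=(d_j)_j$, and set

$$f(x)=\sum_jw_j(x_j^2+d_jx_j)+2^{p-1}\tfrac\mu p(4\delta)^{p-2}\operatorname{dist}(x,Q)^2+\psi_\delta(x).$$

The last two terms and their gradients vanish on $Q$. Thus $\nabla f$ is $L$-Lipschitz on $Q$, $x^*=0$ and $F^*=0$.

To check uniform convexity, we may assume $\|x-x'\|\le4\delta$ by Lemma 1. Put $u=P_Qx-P_Qx'$ and $u'=x-x'-u$. Then $|u_j|\le\min\{d_j,|x_j-x_j'|\}$ and $\|u'\|\le4\delta$. The indices with $d_j\le\|u\|/2$ contribute at most $\|u\|^2/3$ to $\|u\|^2$. Therefore

$$\sum_jw_j(x_j-x'_j)^2\ge\tfrac23c_0(\|u\|/2)^{p-2}\|u\|^2\ge2^{p-1}\tfrac\mu p\|u\|^p.$$

Comparing with the point $\lambda P_Qx+(1-\lambda)P_Qx'$ shows that the gap of $\operatorname{dist}(\cdot,Q)^2$ is at least $\|u'\|^2$. Hence

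$$\operatorname{Gap}_f(x,x')\ge2^{p-1}\tfrac\mu p(\|u\|^p+\|u'\|^p)\ge\tfrac\mu p\|x-x'\|^p,$$

and (A) holds.

All iterates lie in $Q$. Fix $j$ and write $x_k,y_k,z_k$ for their $j$-th coordinates. On $Q$ one has $0\le\partial_jf\le G:=3w_jd_j$. Let $M_k=\max_{i\le k}(d_j-y_i)$. Both formulas in (6), the second by induction, give

$$s_k(d_j-z_k)\le\sum_{i\le k}\alpha_i\big(\mu\gamma_i(d_j-y_i)+G\big)\le s_kM_k+GA_k.$$

Moreover $x_k\ge y_k-\kappa G$, and (5) gives $\alpha_{k+1}/s_k\le\kappa A_{k+1}/\alpha_{k+1}\le\kappa(k+1)$. Step 3 now yields $M_{k+1}\le M_k+\kappa G(k+2)$. Since $M_0=0$, we get $M_k\le2\kappa Gk^2$.

Put $t_j=(12\kappa w_j)^{-1/2}\ge1$ and $T=\lfloor t_j\rfloor$. Then $\kappa G=d_j/(4t_j^2)$, so $y_T\ge d_j/2$. Since $z_k\ge0$, one has $A_{k+1}y_{k+1}\ge A_k(y_k-\kappa G)$. Using $k^\nu/\nu\le A_k\le k^\nu$, we obtain, for $k\ge t_j$,

$$x_k\ge\frac{A_T}{A_k}\frac{d_j}2-\kappa Gk\ge d_j\Big[\frac1{2\nu}\Big(\frac{t_j}{2k}\Big)^\nu-\frac k{4t_j^2}\Big].$$

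Suppose that

$$(\nu2^\nu k^{\nu+1})^{1/(\nu+2)}\le t_j\le k.\tag{7}$$

Then coordinate $j$ contributes to the objective at least

$$w_jd_jx_k\ge\frac{w_jd_j^2t_j^\nu}{4\nu(2k)^\nu}=\frac{c_0(12\kappa c_0)^{-\nu/2}}{4\nu(2k)^\nu},$$

which does not depend on $j$. Since $t_j=2^{(j-1)(p-2)/2}t_1$, the number of indices satisfying (7) is at least a positive multiple of $\ln k$ for large $k$. If $k\le2^{(n-1)(p-2)/2}$, all these indices are at most $n$. □

A larger exponent in $\alpha_k$ removes the logarithm.

**Proposition 1** *Assume (A) on $\mathbb R^n$. In Algorithm 1 take $\kappa=1/L$, $\alpha_k=(k+1)^\nu$, and the $C,\{\gamma_k\}$ determined by $s_{k-1}=L(\nu+1)(k+1)^{\nu-1}$. Then*

$$F(x_k)-F^*\le(\tfrac32+o(1))\Lambda_p(k/2),$$

*uniformly over all $n$ and all such problems with $\|y_0-x^*\|\le R$.*

*Proof.* Since $A_k\ge(k+1)^{\nu+1}/(\nu+1)$, condition (5) holds. Under (5), Theorem 1 of [11] gives, for every $x$,

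$$A_kF(x_k)\le\tfrac C2\|x-y_0\|^2+\sum_{i\le k}\alpha_i\big[f(y_i)+\langle\nabla f(y_i),x-y_i\rangle+\Phi(x)+\tfrac{\mu\gamma_i}2\|x-y_i\|^2\big].$$

Take $x=x^*$, and use (3) and $\sup_{t\ge0}(\gamma t^2/2-t^p/p)=\gamma^{\nu/2}/\nu$. This gives

$$A_k(F(x_k)-F^*)\le\tfrac C2R^2+\tfrac\mu\nu\sum_{i\le k}\alpha_i\gamma_i^{\nu/2}.$$

The claim follows from $\alpha_i\gamma_i^{\nu/2}\to((\nu^2-1)L/\mu)^{\nu/2}$ and $(\nu+1)/\nu\le3/2$. □

## 3 Lower bounds for a general modulus

### 3.1 The minimax error

If $\nabla f$ is globally $L$-Lipschitz, then (3) forces $\varphi(t)\le Lt^2/2$. A power modulus with $p>2$ must therefore be truncated. This leads to the following class.

**Definition 1** A modulus is *admissible* if $\varphi(t)=W(t^2)$, where $W$ is convex on $[0,\infty)$ and $0\le W(s)\le Ls/4$. Given $R>0$, put

$$v(t)=\sqrt{2\varphi(t)/L},\qquad\theta(t)=v(t)/t,\qquad r_0=R,\qquad r_{k+1}=r_k-v(r_k).$$

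Write $v_k=v(r_k)$, $\theta_k=\theta(r_k)$ and

$$\varepsilon_N=\min_{0\le k\le N}\frac{Lr_k^2}{(N-k+1)^2}.$$

The slopes of $W$ lie in $[0,L/4]$. The function $\theta$ is nondecreasing and at most $1/\sqrt2$. Hence $\{\theta_k\}$ is nonincreasing and $r_{k+1}=(1-\theta_k)r_k\ge r_k/4$.

We make the following assumption.

(H) *The function $f$ is uniformly convex with admissible modulus $\varphi$, its gradient is $L$-Lipschitz on the whole space, and $\|x^*\|\le R$.*

A *method* is a deterministic procedure that knows $L,\varphi,R,\Phi$ and the space, and queries $(f,\nabla f)$ at points of its choice. Let $\mathcal D_N$ be the infimum, over methods making at most $N$ queries, of the worst-case distance from the output to $\operatorname{argmin}F$. The worst case is taken over all $n$ and all problems on $\mathbb R^n$ satisfying (H). Define $\mathcal E_N$ in the same way for $F-F^*$.

**Theorem 2** *There is an absolute constant $C_*$ such that, for all $L,R>0$, all admissible $\varphi$ and all $N\ge1$,*

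$$\tfrac12r_N\le\mathcal D_N\le C_*r_N,\qquad\tfrac1{180}\varepsilon_N\le\mathcal E_N\le8C_*^2\varepsilon_N.$$

*The lower bounds already hold with $\Phi=0$ and $n=2N+2$.*

The upper bounds are proved in Section 4. The lower bounds come from one function that is hard at all iterations simultaneously.

**Theorem 3** *Let $\varphi$ be admissible and positive on $(0,\infty)$. For every method on $\ell^2$ that outputs $x_k$ after $k$ queries, $k=0,1,\dots$, there is a problem satisfying (H), with $\Phi=0$, such that*

$$\|x_k-x^*\|\ge r_k/2\quad\text{and}\quad F(x_k)-F^*\ge\varphi(r_k)/3\quad\text{for all }k.$$

*For a single $k=N$, the same holds on $\mathbb R^{2N+2}$.*

Dividing $f,\Phi,\varphi$ by $L$, we assume $L=1$ from here until Corollary 1.

### 3.2 The hard function

Let $\varphi$ be positive on $(0,\infty)$, so that $r_k\downarrow0$. For $j\ge0$ put

$$d_j=r_j^2-r_{j+1}^2,\quad\Delta_j=v_j^2-v_{j+1}^2,\quad\xi_j=\sqrt{d_j-\Delta_j},\quad b_j=\theta_jd_j=(2-\theta_j)v_j^2.$$

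Here $0<\Delta_j\le d_j/2$, $\sum_{j\ge k}\Delta_j=v_k^2$ and $\sum_{j\ge k}\xi_j^2=r_k^2-v_k^2$.

On the box $\prod_j[0,\xi_j]\subset\ell^2$, use the coordinates $s_j=1-x_j/\xi_j\in[0,1]$ and define

$$g(x)=\tfrac12\sum_j\Delta_js_j^2+\sup_{i\ge0}\ell_i(x),\qquad\ell_i(x)=b_is_i-\sum_{j\ge i}\Delta_js_j.$$

Set $g=+\infty$ off the box. This function is convex and lower semicontinuous. Since $\ell_i(x)\to0$, one has $g\ge0$, with equality only at $\xi=(\xi_j)_j$. Let

$$f_0(y)=\min_x\{g(x)+\tfrac12\|x-y\|^2\},\qquad f(y)=\tfrac12f_0(\sqrt2\,y).\tag{8}$$

Both functions have $1$-Lipschitz gradients, and $\nabla f_0=I-\operatorname{prox}_g$. The function $f$ has minimum $0$, attained at $x^*=\xi/\sqrt2$, and $\|x^*\|\le R$.

*Remark 1.* The construction is modelled on the strongly convex functions of Drori and Taylor [7]. For quadratic $\varphi$, the sequence $\xi$ is proportional to the one in their Corollary 3. The new ingredients are the curvatures, which decrease along the coordinates, and the box, which converts these curvatures into the prescribed modulus.

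**Lemma 2** *The function $f$ is uniformly convex with modulus $\varphi$.*

*Proof.* Take $y\ne y'$, with proximal points $x,x'$ and corresponding coordinates $s,s'$. Put

$$D=\|y-y'\|,\quad X=\|x-x'\|,\quad Z=\|y-y'-x+x'\|,\quad c_j=(s_j-s_j')^2\le1,\quad B=\sum_jc_j\Delta_j.$$

Testing (8) with convex combinations of $x$ and $x'$ gives $\operatorname{Gap}_{f_0}(y,y')\ge\frac12(B+Z^2)$.

Let $\Gamma=2W$ and $\pi_j=\sum_{i\ge j}c_id_i\le r_j^2$. By convexity,

$$\Gamma(\pi_j)-\Gamma(\pi_{j+1})\le c_j[\Gamma(\pi_{j+1}+d_j)-\Gamma(\pi_{j+1})]\le c_j[\Gamma(r_j^2)-\Gamma(r_{j+1}^2)]=c_j\Delta_j.$$

Summing gives $B\ge\Gamma(\pi_0)=\Gamma(X^2+B)$.

Let $t\mapsto qt-\delta$ be a supporting line of $\Gamma$ at $D^2/2$. Then $0<q\le1/2$ and $\delta\ge0$. From $B\ge q(X^2+B)-\delta$ and $X+Z\ge D$ we get

$$B+Z^2\ge\frac q{1-q}X^2+Z^2-2\delta\ge qD^2-2\delta=4\varphi(D/\sqrt2).$$

The rescaling in (8) gives the claim. □

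**Lemma 3** *Let $H_k=\{y:\ y_j=0\text{ for }j\ge k\}$. If $y\in H_k$, then*

$$\nabla f(y)\in H_{k+1},\qquad\|y-x^*\|\ge r_k/2,\qquad f(y)\ge\varphi(r_k)/3.$$

*Proof.* The distance bound follows from $\|y-x^*\|^2\ge\frac12(r_k^2-v_k^2)\ge r_k^2/4$.

Define $g_k$ like $g$, with the supremum restricted to $i\le k$, and let $x=\operatorname{prox}_{g_k}(y)$. For $j>k$, the function $g_k+\frac12\|\cdot-y\|^2$ depends on $s_j$ only through

$$\tfrac12\Delta_js_j^2-\Delta_js_j+\tfrac12\xi_j^2(1-s_j)^2=\tfrac12d_j(1-s_j)^2-\tfrac12\Delta_j.\tag{9}$$

So $s_j=1$ for $j>k$, that is, $x\in H_{k+1}$. The dependence on $s_k$ is given by (9) plus a convex function with slopes at most $b_k$. Hence $s_k\ge1-b_k/d_k=1-\theta_k$.

Put $h_i=(1-\theta_i)v_i^2$ and $h_i'=(1-\theta_i)^2v_i^2-\theta_iv_{i+1}^2$. Then $h_i\ge h_i'$, and

$$h_i'-h_{i+1}=r_{i+1}^2(\theta_i-\theta_{i+1})(\theta_i+\theta_{i+1}-\theta_{i+1}^2)\ge0.$$

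Since $b_k-\Delta_k=(1-\theta_k)v_k^2+v_{k+1}^2>0$, for every $i>k$ we have

$$\ell_k(x)=(b_k-\Delta_k)s_k-v_{k+1}^2\ge h_k'\ge h_i=\ell_i(x).$$

Thus $g(x)=g_k(x)$. As $g\ge g_k$, it follows that $x=\operatorname{prox}_g(y)$, and $\nabla f_0(y)=y-x\in H_{k+1}$.

Finally, keep only $\ell_k$ and the quadratic terms with $j\ge k$. This gives

$$f_0(y)\ge\tfrac12d_k(1-s_k)^2+b_ks_k-\tfrac12v_k^2\ge\tfrac12v_k^2[(2-\theta_k)^2-1]\ge\tfrac23\varphi(r_k).$$

Rescaling completes the proof. □

*Proof of Theorem 3.* We use the resisting oracle of [9]. For an orthonormal sequence $\{u_j\}$, set

$$f_U(y)=f\big((\langle y,u_j\rangle)_j\big)+\tfrac14\Big\|y-\sum_j\langle y,u_j\rangle u_j\Big\|^2.$$

This function satisfies (H), because $W(a)+b/4\ge W(a+b)$.

Let $y_0,y_1,\dots$ be the queries. Choose $u_k$ recursively, orthogonal to the earlier $u_j$, to $y_0,\dots,y_k$ and to $x_0,\dots,x_k$. The coordinate sequences of $y_k$ and $x_k$ then lie in $H_k$. By Lemma 3, the answer at $y_k$ depends only on $u_0,\dots,u_k$. The recursion is therefore consistent, and Lemma 3 gives the bounds.

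For a single $N$, restrict $f$ to $H_N+\mathbb Rx^*$, with the first $N$ coordinate vectors and the normalized tail of $x^*$ as orthonormal basis. The restriction satisfies (H), and it satisfies Lemma 3 for the first $N$ queries and the final output. Choose $u_0,\dots,u_N$ as above, ignoring intermediate outputs. Each must be orthogonal to at most $2N+1$ vectors, which is possible in $\mathbb R^{2N+2}$. □

*Proof of the lower bounds in Theorem 2.* For $0<\eta\le1/2$, the modulus $\varphi^\eta(t)=\max\{\varphi(t),\eta^2t^2/2\}$ is admissible and positive, and defines a smaller class of problems. Let $\{r_k^\eta\}$ be its sequence. Theorem 3 gives $\mathcal D_N\ge r_N^\eta/2$, and $r_N^\eta\to r_N$ as $\eta\downarrow0$.

Next let $k\le N$ be the least index with $\theta_k(N-k+1)\le1$. Put $l=N-k+1$ and $\eta=1/(l+1)$. For $j<k$ one has $\theta_j\ge\theta_{k-1}>\eta$, so $r_k^\eta=r_k$. Every later contraction factor is at least $1-1/l$, so $r_N^\eta\ge r_k/e$. Theorem 3 yields

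$$\mathcal E_N\ge\frac{\eta^2r_k^2}{6e^2}\ge\frac{r_k^2}{24e^2l^2}\ge\frac{\varepsilon_N}{180}.\qquad\square$$

## 4 A triple momentum algorithm with decreasing parameter

### 4.1 Algorithm

For $0<\vartheta\le1/\sqrt2$, a *$\vartheta$-step* maps $(x,z)$ to $(x^+,z^+)$ by

$$\begin{aligned}y&=\frac{(1-\vartheta)x+2\vartheta z}{1+\vartheta},\\ z^+&=\operatorname{prox}_{\Phi/\vartheta}\big((1-\vartheta)z+\vartheta y-\nabla f(y)/\vartheta\big),\\ x^+&=(1-\vartheta)^2x+\vartheta(1-\vartheta)z+\vartheta z^+.\end{aligned}\tag{10}$$

This is the triple momentum step [16] in proximal form. The proximal extension and its Lyapunov analysis for strongly convex $f$ are due to [15]. As in [5,11,12], we treat uniform convexity as inexact strong convexity. Our task is to decrease $\vartheta$ without restarting, at a total extra cost of $O(1/\theta_k)$ calls.

Fix $k$ with $\theta_k>0$, and let $J$ be the largest integer with $2^Jv_k\le v_0$. For $0\le j\le J$, put $w_j=2^{J-j}v_k$ and define $t_j\in[r_k,R]$ by $v(t_j)=w_j$. Thus $t_J=r_k$ and $w_0>v_0/2$. Set

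$$\vartheta_j=\theta(t_j),\qquad a_j=\sup_{0<t\le t_j}t(\vartheta_j-\theta(t))\le w_j,\qquad\lambda_j=\min\{3,(\vartheta_j/\vartheta_{j+1})^9\}\quad(j<J).$$

Let $K=1250$ and $S_0=Kw_0$. For $j<J$, let $n_j$ be the least nonnegative integer such that

$$S_{j+1}:=\lambda_j\big((1-\vartheta_j)^{n_j}S_j+26a_j\big)\le Kw_{j+1}.\tag{11}$$

It exists because $26\lambda_ja_j\le156w_{j+1}$.

**Algorithm 2**

`Initialization:` Run $\lfloor2/\theta_0\rfloor$ steps of FISTA from $0$, obtaining $y$. Set $x=z=\operatorname{prox}_\Phi(y-\nabla f(y))$.

`Repeat:` For $j=0,\dots,J-1$, apply $n_j$ steps (10) with $\vartheta=\vartheta_j$.

`Output:` $z$.

### 4.2 Convergence

**Theorem 4** *Assume (H) and $\theta_k>0$. Algorithm 2 makes at most $k+19/\theta_k$ queries, and its output satisfies $\|z-x^*\|\le1250\,r_k$.*

The iterations commute with translations, and are unchanged when an affine function is moved from $f$ to $\Phi$. In the analysis we may therefore assume that $x^*=0$, that $f,\Phi\ge0$, and that $f(0)=\Phi(0)=0$.

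Define $f^\flat(w)=\sup_y\{f(y)-\frac12\|y-w\|^2\}$. The function being maximized is concave. Hence, for $u=y-\nabla f(y)$, one has $f^\flat(u)=f(y)-\frac12\|\nabla f(y)\|^2$. In particular, $f^\flat(0)=0$.

A *state* is a tuple $(x,z,u,s)$ such that $u=y-\nabla f(y)$ for some $y$, $s\in\partial\Phi(z)$, and $x=u-s$. Note that $\langle s,z\rangle\ge\Phi(z)\ge0$. A step (10) produces a new state, with

$$u^+=y-\nabla f(y),\qquad s^+=\vartheta\big((1-\vartheta)z+\vartheta y-z^+\big)-\nabla f(y).$$

Put $m=\vartheta^2/(1-\vartheta^2)$ and $\hat f=f^\flat-\frac m2\|\cdot\|^2$. Define $Y\ge0$, $V$ and the *size* $\sigma_\vartheta$ of a state by

$$Y^2=m\Big(\|z\|^2+\langle s,z\rangle+\frac{\|s\|^2}{2\vartheta^2}\Big),\qquad V=\hat f(u)+Y^2,\qquad\sigma_\vartheta=\max\Big\{\sqrt{V_+},\,Y,\,\tfrac{\sqrt m}2\|x\|\Big\},$$

where $V_+=\max\{V,0\}$. Then

$$\sqrt m\|z\|\le Y,\qquad\sqrt m\|s\|\le\sqrt2\vartheta Y,\qquad\sqrt m\|u\|\le3\sigma_\vartheta.\tag{12}$$

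**Lemma 4** *(i) Suppose that $a\ge0$ and $\varphi(t)\ge\frac12\vartheta^2t^2-\vartheta at$ for all $t\ge0$. Then $n$ consecutive $\vartheta$-steps take a state of size $\sigma$ to one of size at most $(1-\vartheta)^n\sigma+26a$.*

*(ii) If $0<\vartheta'\le\vartheta$, every state satisfies $\sigma_{\vartheta'}\le\min\{3,(\vartheta/\vartheta')^9\}\sigma_\vartheta$.*

*Proof.* (i) Put $b=\sqrt2a$ and $c=1-\vartheta$. For any $y$ and $w$, write $u^+=y-\nabla f(y)$ and $d=w-u^+$. Testing the supremum defining $f^\flat(w)$ at $y+h$ and using (3) gives

$$f^\flat(w)\ge f^\flat(u^+)+\langle\nabla f(y),d\rangle+\varphi(\|h\|)-\tfrac12\|h-d\|^2.$$

With $h=d/(1-\vartheta^2)$ and $G=\nabla f(y)-mu^+$, this becomes

$$\hat f(w)\ge\hat f(u^+)+\langle G,w-u^+\rangle-b\sqrt m\|w-u^+\|.\tag{13}$$

The case $y=0$ gives $\hat f(w)\ge-b\sqrt m\|w\|$.

Now consider one step, and write $\hat s=s/\vartheta$ and $\hat s^+=s^+/\vartheta$. From (10),

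$$-G=\frac m\vartheta(z^++\hat s^+-cz),\qquad u^+-c^2u=\vartheta(z^++\hat s^++cz-c^2\hat s).$$

Consequently

$$-\tfrac1m\langle G,u^+-c^2u\rangle=\|z^++\hat s^+\|^2-c^2\big(\|z\|^2+\langle s,z\rangle+\langle\hat s,z^+-z\rangle+\langle\hat s,\hat s^+\rangle\big).$$

We have $\langle s,z^+-z\rangle\le\Phi(z^+)\le\langle s^+,z^+\rangle$ and $2\langle\hat s,\hat s^+\rangle\le\|\hat s\|^2+\|\hat s^+\|^2$. So the right side is at least $((Y^+)^2-c^2Y^2)/m$. Add (13) at $w=u$ and at $w=0$, with weights $c^2$ and $1-c^2\le2\vartheta$. Together with the lower bound on $\hat f$, this gives

$$V^+\le c^2V+b\sqrt m\big(c^2\|u^+-u\|+2\vartheta\|u^+\|\big),\qquad(Y^+)^2\le V^++b\sqrt m\|u^+\|.\tag{14}$$

We claim that the conditions

$$S\ge18b,\qquad Y\le S,\qquad\sqrt m\|x\|\le2S,\qquad V\le S(S-3b)\tag{15}$$

pass to the next state with $S^+=cS+18\vartheta b$. Clearly $S^+\ge18b$. Let $M=\max\{S^+,Y^+\}$, so that $cS\le M$. By (10), (12) and $x^+-x=\vartheta(z^++cz-(2-\vartheta)x)$,

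$$\sqrt m\|x^+\|\le2M,\qquad\sqrt m\|u^+\|\le3M,\qquad c^2\sqrt m\|u^+-u\|\le(6+2\sqrt2)\vartheta M\le9\vartheta M.$$

Put $\beta=(3+15\vartheta)b$, so that $S^+-\beta=c(S-3b)\ge0$. Then (14) gives

$$V^+\le S^+(S^+-\beta)+15\vartheta bM,\qquad(Y^+)^2\le S^+(S^+-\beta)+\beta M.$$

If $Y^+>S^+$, the second inequality reads $Y^+(Y^+-\beta)\le S^+(S^+-\beta)$, which is impossible since $S^+\ge\beta$. Thus $M=S^+$, and the claim follows.

Initially (15) holds with $S=\sigma+18b$. After $n$ steps it holds with $S=c^n\sigma+18b$, and $18b\le26a$.

(ii) Let $m'$ correspond to $\vartheta'$. Neither $Y$ nor $\sqrt m\|x\|$ increases when $\vartheta$ decreases. By (12), $V$ increases by at most

$$\tfrac12(m-m')\|u\|^2\le\tfrac92(1-m'/m)\sigma_\vartheta^2.$$

The assertion follows from $1-m'/m\le1$ and $1-m'/m\le\ln(m/m')\le4\ln(\vartheta/\vartheta')$. □

*Proof of Theorem 4.* We first bound the distance. By (4), the point $y$ of the initialization satisfies $F(y)\le v_0^2/2=\varphi(R)$. So $\|y\|\le R$ by (3). The initial state has $u=y-\nabla f(y)$ and $s=u-z$. Nonexpansiveness gives $\|z\|\le\|u\|\le R$, and the definition of the proximal mapping gives

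$$\tfrac12\|s\|^2\le\Phi(y)+\tfrac12\|\nabla f(y)\|^2\le F(y)\le\tfrac12v_0^2.$$

For $\vartheta=\vartheta_0\le\theta_0$ it follows that $Y^2\le3v_0^2$ and $V\le\frac72v_0^2$. Hence the initial size is at most $2v_0\le S_0$.

The hypothesis of Lemma 4(i) holds for $(\vartheta_j,a_j)$. This is clear for $t\ge t_j$, and for $t<t_j$ it follows from $\frac12(\vartheta_j^2-\theta(t)^2)t^2\le\vartheta_ja_jt$. By Lemma 4 and (11), the state after $j$ phases satisfies $\sigma_{\vartheta_j}\le S_j$. Thus the output satisfies $\|z\|\le S_J/\vartheta_J\le Kr_k$.

We now count the steps. We have $S_j\ge Kw_j/4$ for every $j$. Indeed, if $n_j\ge1$, minimality gives $S_{j+1}>(1-\vartheta_j)Kw_{j+1}$, and if $n_j=0$, then $S_{j+1}\ge S_j$. Therefore

$$\eta_j:=\ln\frac{Kw_j}{S_j}\in[0,\ln4],\qquad\frac{26\lambda_ja_j}{S_{j+1}}\le\frac{624\,a_j}{Kw_j}\le\frac{a_j}{2w_j}\le\frac12.$$

By (11), $\lambda_j(1-\vartheta_j)^{n_j}S_j\ge S_{j+1}e^{-a_j/w_j}$.

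Put $\tau(t)=-1/\ln(1-\theta(t))$, $\tau_j=\tau(t_j)$ and $\Theta_j=1/\vartheta_j$. The function $\tau$ is nonincreasing, both sequences are nondecreasing, and $\tau_j\le\Theta_j$. Taking logarithms and using $w_j=t_j/\Theta_j$, we get

$$n_j\le\tau_j\ln\frac{t_j}{t_{j+1}}+\tau_j(\eta_{j+1}-\eta_j)+10\,\Theta_j\ln\frac{\Theta_{j+1}}{\Theta_j}+\frac{\Theta_ja_j}{w_j}.\tag{16}$$

We sum the four terms over $j<J$.

Since $\tau(r_i)\ln(r_i/r_{i+1})=1$ and $r_i/r_{i+1}\le4$, the first sum is at most

$$\int_{r_k}^R\tau(t)\frac{dt}t\le\sum_{i<k}\tau(r_{i+1})\ln\frac{r_i}{r_{i+1}}\le k+\ln4\sum_{i<k}\big(\tau(r_{i+1})-\tau(r_i)\big)\le k+\Theta_J\ln4.$$

The second sum is at most $\Theta_J\ln4$, by summation by parts. The third is at most $10\Theta_J$, because $\ln x\le x-1$.

For the fourth, let $t\in[t_{i+1},t_i]$ with $j\le i<J$. Then

$$\Theta_jt(\vartheta_j-\theta(t))\le t_i\frac{\Theta_{i+1}-\Theta_j}{\Theta_{i+1}}\le w_i(\Theta_{i+1}-\Theta_j)\le\sum_{l=j}^{J-1}w_l(\Theta_{l+1}-\Theta_l).$$

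For $t\le t_J$, the left side is at most $t_J=w_J\Theta_J$. Hence

$$\sum_{j<J}\frac{\Theta_ja_j}{w_j}\le\sum_{j<J}\Big[\sum_{l=j}^{J-1}2^{j-l}(\Theta_{l+1}-\Theta_l)+2^{j-J}\Theta_J\Big]\le3\Theta_J.$$

The initialization uses at most $3/\theta_0\le3\Theta_J$ queries. The total is at most $k+(16+2\ln4)\Theta_J\le k+19/\theta_k$. □

*Proof of the upper bounds in Theorem 2.* We use $1-\theta\ge e^{-2\theta}$ on $[0,1/\sqrt2]$. If no $k$ satisfies $\theta_k>0$ and $k+19/\theta_k\le N$, then $N\theta_0<19$. In that case $r_N\ge e^{-38}R$, and we output the starting point.

Otherwise, run Algorithm 2 with the largest such $k$. By maximality, $(N-k-1)\theta_{k+1}<19$, so

$$r_N\ge e^{-38}r_{k+1}\ge e^{-40}r_k.$$

In both cases the output is within $C_*r_N$ of $x^*$, with $C_*=1250e^{40}$.

For function values, take $k<N$. Spend $k$ queries to get within $C_*r_k$ of $x^*$, and the remaining $N-k$ on FISTA. By (4),

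$$\mathcal E_N\le2C_*^2r_k^2/(N-k+1)^2.$$

The choice $k=N-1$ also gives $\mathcal E_N\le8C_*^2r_N^2$, because $r_{N-1}\le4r_N$. This covers every term in the definition of $\varepsilon_N$. □

We return to general $L$ and to power moduli. Define $t_*$ by $\mu t_*^{p-2}=L/2$. Let $\varphi_p(t)=\mu t^p/p$ for $t\le t_*$, and $\varphi_p(t)=\varphi_p(t_*)+\frac L4(t^2-t_*^2)$ for $t>t_*$. This modulus is admissible.

**Corollary 1** *Let $p>2$, $\mu,L,R>0$ and $\varphi=\varphi_p$.*

*(i) One has*

$$\frac1{180}\le\liminf_{N\to\infty}\frac{\mathcal E_N}{\Lambda_p(N)}\le\limsup_{N\to\infty}\frac{\mathcal E_N}{\Lambda_p(N)}\le8eC_*^2.$$

*(ii) For every method on $\ell^2$ there is one problem satisfying (H) on which*

$$\liminf_{k\to\infty}\frac{F(x_k)-F^*}{\Lambda_p(k)}\ge\frac1{5p^2}.$$

*In particular, the error is not $o(k^{-\nu})$ along any subsequence.*

*(iii) Both lower bounds remain true for the problems satisfying (A) with $0\in\operatorname{dom}\Phi$ and $\|x^*\|\le R$.*

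*Proof.* Put $s=2/(p-2)$ and $a=\sqrt{2\mu/(pL)}$. For large $k$ one has $r_{k+1}=r_k(1-ar_k^{1/s})$. Thus $r_{k+1}^{-1/s}-r_k^{-1/s}\to a/s$, and $r_k\sim(s/(ak))^s$.

The maximum of $x^s(1-x)$ on $[0,1]$ is attained at $x=2/p$. Substitution gives

$$\varepsilon_N\sim(p/2)^s\Lambda_p(N),\qquad\varphi_p(r_k)\sim\frac2{p^2}(p/2)^{-s}\Lambda_p(k).$$

Since $(p/2)^s=(1+1/s)^s\in(1,e)$, Theorems 2 and 3 give (i) and (ii).

These asymptotics do not involve $R$, so for (iii) we may assume $4R\le t_*$. Add the function $\psi_R$ of Lemma 1 to the hard function, and let $\Phi$ be the indicator of the ball of radius $R$ about $0$. The new problem satisfies (A). Its oracle can be simulated from the old one, since $\psi_R$ is known. Its objective is no smaller than the old one, and has the same minimizer and minimum. The lower bounds therefore carry over. □

*Remark 2.*

(i) For $\varphi=0$, Theorem 2 gives the order $LR^2/(N+1)^2$. For $\varphi(t)=\mu t^2/2$ with $\mu\le L/2$, it gives the distance $(1-\sqrt{\mu/L})^NR$, with the exact contraction factor of [7,14].

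(ii) Theorem 2 also gives exact exponents between the linear and polynomial regimes. Suppose that an admissible modulus equals $\mu t^2/(2\ln^a(1/t))$ near $0$, with $a>0$. The increments of $(\ln(1/r_k))^{1+a/2}$ then tend to $(1+a/2)\sqrt{\mu/L}$. Hence

$$\ln(1/\mathcal D_N)\sim\big((1+a/2)\sqrt{\mu/L}\,N\big)^{2/(a+2)}.$$

(iii) Our value of $C_*$ is very large and has not been optimized. Theorem 4 is the more informative form of the upper bound.
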